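\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Entropy on High-Dimensional Polytopes]
{Entropy of Convex Functions on High-Dimensional Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 52A41, 41A46; Secondary 52A23, 52B11, 62G08}
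\keywords{metric entropy, convex functions, polytopes, curse of
dimensionality, barycentric subdivision, moment map}

\begin{abstract}
We study how the $\eps$-entropy in $L^p$ of the convex functions in the
unit ball of $L^r(\Omega)$, $1\le p<r\le\infty$, grows with the dimension
$d$ of the convex body $\Omega$. For fixed $\eps$, we prove that it is
$e^{o(d)}$ on every polytope with $e^{o(d)}$ facets, and that this
restriction on the number of facets cannot be relaxed. On every polytope
with polynomially many facets the entropy is at most
$\exp(O(d^{2/3}\log d))$. For $r<\infty$ and small $\eps$, it is at least
$\exp(c\sqrt d)$ on every convex body, and it is exponential on the
Euclidean ball. For $r=\infty$ the ball behaves differently: its
$L^2$-entropy is polynomial in $d$, with degree of exact order $\eps^{-2}$.
\end{abstract}

\maketitle

\section{Introduction}

For a subset $T$ of a normed space, let $N(\eps,T,\|\cdot\|)$ be the least
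number of closed $\eps$-balls whose union contains $T$. Its logarithm, the
metric entropy, measures the length of the shortest description of an
element of $T$ to accuracy $\eps$. It also governs the number of
observations needed to estimate that element; see \cite{YB}.

Let $\Omega\subset\R^d$, $d\ge2$, be a convex body, and let $\mu=\mu_\Omega$
be the uniform probability measure on it. We write $\|\cdot\|_p$ for the
norm of $L^p(\mu)$, and $\cC_r(\Omega)$ for the class of convex functions
$f$ on $\Omega$ with $\|f\|_r\le1$. Our subject is the affine invariant
$$
H(\eps,\Omega)=\log N(\eps,\cC_r(\Omega),\|\cdot\|_p),
\qquad 1\le p<r\le\infty .
$$

We begin with what is known in a fixed dimension. Bronshtein \cite{Br} found
the rate $\eps^{-d/2}$ for uniformly Lipschitz convex functions.
Guntuboyina and Sen \cite{GS} and Guntuboyina \cite{Gu} obtained the same
rate for $H(\eps,[0,1]^d)$. Gao and Wellner \cite{GW} discovered that the
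rate depends on the domain. They showed that $\eps^{-d/2}$ is a lower bound
for all convex bodies and an upper bound for all polytopes, whereas the
ball can have a larger exponent. See \cite{Do} for bracketing on polytopes
and \cite{HW} for the consequences in regression.

These upper bounds are at least exponential in $d$ for each small $\eps$.
The lower bounds carry constants that depend on $d$, so they do not show
that such growth is necessary. This leaves open whether convexity is a
useful constraint when there are many variables, and whether the shape of
the domain still matters there.

The evidence points both ways. Hinrichs, Novak and Wo\'zniakowski
\cite{HNW} proved that deterministic algorithms need exponentially many
function values to approximate bounded convex functions on the cube. Kur,
Dagan and Rakhlin \cite{KDR} proved that estimating a convex body takes
exponentially many samples. On the other hand, convex sets can be learned
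from $\exp(\widetilde O(\sqrt d))$ samples under the Gaussian measure
(Klivans, O'Donnell and Servedio \cite{KOS}), and from
$\exp(\widetilde O(d^{3/4}))$ samples on $\{-1,0,1\}^d$ (Black, Blais and
Harms \cite{BBH}). Bizeul and Klartag \cite{BK} obtained entropy bounds
polynomial in $d$ for Lipschitz functions under the Gaussian and related
measures. These positive results use a product structure or a Lipschitz
condition. Neither is available for $\cC_r(\Omega)$ on a general polytope,
and we know of no subexponential bound in that generality.

Our main result, part (ii) below, is such a bound. It assumes nothing about
the polytope except the number of its facets.

\begin{theorem}\label{thm1}
Let $1\le p<r\le\infty$, and let $\Omega$ be a convex body in $\R^d$.

(i) If $r<\infty$, there are $c>0$ and $d_0$, depending only on $r$, such
that for $d\ge d_0$ and $0<\eps\le c$,
$$
H(\eps,\Omega)\ge \exp(c\sqrt d).
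$$

(ii) Suppose that $\Omega$ is a polytope with at most $m$ facets. Put
$\gamma=1/2$ if $r<\infty$, and $\gamma=1$ if $r=\infty$. There is a
constant $C$, depending only on $p$ and $r$, such that for $0<\eps\le1/2$
and every integer $1\le k\le d$,
\begin{equation}\label{main}
H(\eps,\Omega)\le
\exp\Bigl(\eps^{-C}\bigl[k\log m+d\,k^{-\gamma}\log(ek)\bigr]\Bigr).
\end{equation}
In particular, if $\alpha=(\log m)/d\le1$, then
\begin{equation}\label{main2}
H(\eps,\Omega)\le
\exp\bigl(\eps^{-C}d\,\alpha^{1/3}\log(e/\alpha)\bigr),
\end{equation}
and $\alpha^{1/3}$ may be replaced by $\alpha^{1/2}$ when $r=\infty$.
\end{theorem}

If $m$ is polynomial in $d$ and $\eps$ is fixed, \eqref{main} gives
$\exp(O(d^{2/3}\log d))$ for $r<\infty$, and $\exp(O(\sqrt d\log d))$ for
$r=\infty$. The next theorem shows that the entropy does grow with $m$.

\begin{theorem}\label{thm2}
There are $c>0$ and $d_0$, depending only on $r$, with the following
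property. If $d\ge d_0$ and $d^2\le m\le e^d$, then some polytope
$\Omega\subset\R^d$ with at most $m$ facets satisfies, for $0<\eps\le c$,
$$
H(\eps,\Omega)\ge
\begin{cases}
\exp(c\sqrt{d\log m})&\text{if } r<\infty,\\
m^c&\text{if } r=\infty.
\end{cases}
$$
\end{theorem}

Together, the two theorems determine how many facets it takes to produce
the curse of dimensionality.

\begin{corollary}\label{cor}
Let $1\le p<r\le\infty$ and $m_d\ge d^2$. Let $H_d(\eps)$ be the supremum of
$H(\eps,\Omega)$ over the polytopes in $\R^d$ with at most $m_d$ facets.
Then $H_d(\eps)\le e^{o(d)}$ for every fixed $\eps>0$ if and only if
$\log m_d=o(d)$.
\end{corollary}

Finally we consider the Euclidean unit ball $B_d$. For $r<\infty$, the
contrast between polytopes and the ball found in \cite{GW} reappears as a
contrast between subexponential and exponential growth. For $r=\infty$, the
ball has far smaller entropy than some polytopes.

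\begin{theorem}\label{thm3}
(i) If $r<\infty$, there are positive $c,C,d_0$, depending only on $p$ and
$r$, such that $e^{cd}\le H(\eps,B_d)\le\exp(\eps^{-C}d)$ for $d\ge d_0$ and
$0<\eps\le c$.

(ii) If $r=\infty$ and $p=2$, there are absolute constants $c,C>0$ such that
for all $d\ge2$ and $0<\eps\le c$,
$$
\binom{d+\lceil\eps^{-2}\rceil}{d}^{c}\le H(\eps,B_d)\le
\binom{d+\lceil\eps^{-2}\rceil}{d}^{C}.
$$
\end{theorem}

\begin{remark}
Take $r=\infty$ and $p=2$, and observe $f\in\cC_\infty(\Omega)$ with
standard Gaussian noise at $n$ independent uniform points. Least squares
over an $\eps$-net has squared risk $O(\eps^2+(1+H(\eps,\Omega))/n)$, and
Fano's inequality gives a converse; compare \cite{YB}. Thus bounded convex
regression reaches any fixed accuracy with $e^{o(d)}$ observations on every
polytope with $e^{o(d)}$ facets, and with polynomially many on the ball.
For comparison, the risk bound $Cd\,n^{-2/(d+1)}$ for the ball in
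\cite[Remark 3]{KDR} is informative only when $n$ exceeds $d^{d/2}$.
\end{remark}

\begin{remark}
The threshold in Corollary~\ref{cor} is sharp, but we do not determine the
rate below it. For polynomially many facets and $r<\infty$, the logarithm
of the entropy lies between the orders $d^{1/2}$ and $d^{2/3}\log d$, and
we expect the former to be correct up to logarithms. For $r=\infty$ the gap
is wider. We have not optimized the dependence on $\eps$ in \eqref{main}.
\end{remark}

The proof of Theorem~\ref{thm1} (ii) has two steps. First, on any convex
body, the convex functions that are insensitive to dilation about the
centroid lie, after truncation, near one linear space of small dimension.
This step combines the moment map \cite{CK,Kl}, its Stein identity
\cite{Fa}, Kolesnikov's curvature bound \cite{Ko} and Wang's Harnack
inequality \cite{Wa}. Eigenvalue estimates under a curvature bound are
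discussed in \cite{Mi}, and sensitivity to dilation is studied in Gaussian
space in \cite{DNS}.

On the polytope itself the sensitivity can be of order $d$, and then the
first step gives only an exponential bound. The second step, which is the
main new idea, shows that the sensitivity cannot stay that large along a
random descending chain of faces. The sensitivities at different
codimensions are the correlations of a single function with independent
random variables, so one of the first $k$ of them is $O(d/\sqrt k)$. (A
similar use of orthogonality bounds the total influence of a monotone
Boolean function \cite{BT}.) There are at most $m^k$ chains to consider,
and \eqref{main} follows.

\section{Proofs}

Throughout, $|A|$ is the volume of a set $A$, and $|x|$ is the Euclidean
norm of a vector $x$. The letters $c,C$ denote positive constants that may
depend on $p$ and $r$ and may change from line to line.

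\subsection{Smoothing and Truncating}
This subsection reduces the problem to smooth bounded functions in $L^1$.
Let $\cS$ be the class of smooth, convex, globally Lipschitz functions on
the Euclidean space under consideration. Put
$$
\Phi(s)=\log(1+e^s),\qquad \sigma(s)=\Phi'(s)=\frac1{1+e^{-s}} .
$$
If $f\in\cS$, then $\Phi(f)\in\cS$, with no larger Lipschitz constant.
Since $0<\sigma'<1$, the functions $G=\Phi(f)$ and $u=\sigma(f)$ satisfy
\begin{equation}\label{dom}
D^2G=\sigma'(f)\nabla f\,\nabla f^{T}+\sigma(f)D^2f
\ \succeq\ \nabla u\,\nabla u^{T}.
\end{equation}

\begin{lemma}\label{smooth}
The class $\cS\cap\cC_r(\Omega)$ is $L^p$-dense in $\cC_r(\Omega)$.
Moreover, for $0<\eps\le1/2$ there are $M\ge1$ and $\delta\in[\eps^C,1/8]$
such that for all $f,g\in\cC_r(\Omega)$,
$$
\|f-g\|_p>\eps/2\quad\Longrightarrow\quad
\|\sigma(f/M)-\sigma(g/M)\|_1>16\delta .
$$
\end{lemma}

\begin{proof}
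Choose supporting affine functions of $f$ at a dense sequence of interior
points. Let $f_n$ be the maximum of the first $n$ of them, and also of the
constant $-1$ if $r=\infty$. Then $f_n$ increases to $f$ in the interior of
$\Omega$. So $f_n\to f$ in $L^r$ if $r<\infty$, while $|f_n|\le1$ on
$\Omega$ and $f_n\to f$ in $L^p$ if $r=\infty$. Mollifying $f_n$ and
multiplying by a constant close to $1$ proves the first assertion.

On $[-1,1]$ we have $\sigma'\ge1/6$. The set where $\max(|f|,|g|)>M$ has
measure at most $2M^{-r}$. Using H\"older's inequality on that set, we get
$$
\|f-g\|_p^p\le 3(2M)^p\,\|\sigma(f/M)-\sigma(g/M)\|_1+2^{p+1}M^{p-r},
$$
where the last term is absent if $r=\infty$. Take $M$, and then $1/\delta$,
to be sufficiently large powers of $1/\eps$.
\end{proof}

\subsection{Under Uniform Convexity}
Here we construct the approximating space for a regular measure. Let
$\nu=e^{-V}dx$ be a probability measure on $\R^n$, where
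\begin{equation}\label{reg}
V \text{ is smooth and } aI\preceq D^2V\preceq bI
\text{ for some } 0<a\le b<\infty .
\end{equation}
The estimate we are after will not involve $a$ or $b$.

The function $W$ in the next lemma is the potential of the moment map of
Cordero-Erausquin and Klartag \cite{CK}; see \cite{Kl} for upper bounds on
its Hessian. We need a lower bound as well, so we give a proof. It uses
Caffarelli's contraction theorem \cite{Ca2} in the following form (see
\cite{CP}): if $D^2V_1\preceq A_1I$ and $D^2V_2\succeq A_2I$, $A_2>0$, then
the Brenier map from the probability density $e^{-V_1}$ to $e^{-V_2}$ is
$\sqrt{A_1/A_2}$-Lipschitz. By mollification, the Hessian bounds may be
understood in the sense of distributions.

\begin{lemma}[Moment Map]\label{moment}
Suppose that $\nu$ satisfies \eqref{reg} and has barycenter $0$. There is a
smooth $W$ with $b^{-1}I\preceq D^2W\preceq a^{-1}I$ such that $\nabla W$
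pushes $e^{-W}dy$ forward to $\nu$.
\end{lemma}

\begin{proof}
Let $\cW$ be the set of $C^1$ functions $W$ with $W(0)=0$ and
$\nabla W(0)=0$ for which $W-|y|^2/(2b)$ and $|y|^2/(2a)-W$ are convex. It
is convex, and compact for locally uniform convergence.

For $W\in\cW$, let $\nabla\psi$ be the Brenier map from the probability
measure proportional to $e^{-W}$ to $\nu$. By the contraction theorem,
$\nabla\psi$ is $a^{-1}$-Lipschitz and its inverse is $b$-Lipschitz. Hence
$\psi(\cdot+y_0)-\psi(y_0)\in\cW$, where $y_0$ is the minimizer of $\psi$.
This defines a map of $\cW$ into itself. It is continuous, because the
Brenier maps are uniformly bi-Lipschitz and every limit of them is the
unique Brenier map for the limiting measure.

By the Schauder--Tychonoff theorem there is a fixed point $W$, for which
$\nabla\psi(y)=\nabla W(y-y_0)$. If $Y$ has density proportional to
$e^{-W}$, then $\E\nabla W(Y)=0$ by integration by parts, and
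$\E\nabla W(Y-y_0)=0$ because $\nu$ is centered. Therefore
$$
0=\E\,[\nabla W(Y)-\nabla W(Y-y_0)]\cdot y_0\ge|y_0|^2/b,
$$
and $y_0=0$. Add a constant to $W$ so that $\int e^{-W}=1$. Then
$\det D^2W=e^{V(\nabla W)-W}$, and the right side is positive and locally
Lipschitz. Interior regularity \cite{Ca1} and Schauder estimates show that
$W$ is smooth.
\end{proof}

\begin{lemma}\label{spectral}
Suppose that $\nu$ satisfies \eqref{reg} and has barycenter $z$. For
$\Lambda>0$ and $0<\eta<1$ there is a subspace $E\subset L^2(\nu)$ with
\begin{equation}\label{dim}
\dim E\le \frac{e^{\Lambda}}{\eta}
\Bigl(1+\frac{4n}{\eta\Lambda}\Bigr)^{2\Lambda}
\end{equation}
such that for every $f\in\cS$,
$$
\dist_{L^2(\nu)}(\sigma(f),E)\le 2\sqrt\eta+
\Bigl(\frac1\Lambda\int (x-z)\cdot\nabla[\Phi(f)]\,d\nu\Bigr)^{1/2}.
$$
\end{lemma}

\begin{proof}
We may assume $z=0$. Let $W$ be as in Lemma~\ref{moment}, let $\varphi$ be
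its Legendre transform, and put
$\tau=(D^2\varphi)^{-1}=D^2W(\nabla\varphi)$. Give $\R^n$ the Riemannian
metric $D^2\varphi$, with distance $\varrho$. This metric is comparable to
the Euclidean one, hence complete. Let $L$ be the self-adjoint generator,
and $P_t=e^{tL}$ the semigroup, of the Dirichlet form
$$
\cE(u)=\int\nabla u\cdot\tau\nabla u\,d\nu .
$$

Let $u=\sigma(f)$ and $G=\Phi(f)$. The bounded vector field
$y\mapsto\nabla G(\nabla W(y))$ has the nonnegative divergence
$\tr(D^2G(\nabla W)\,D^2W)$. Integrating by parts against $e^{-W}$ gives the
Stein identity of \cite{Fa}. With \eqref{dom}, it yields
\begin{equation}\label{energy}
\cE(u)\le\int\tr(\tau D^2G)\,d\nu=\int x\cdot\nabla G\,d\nu .
\end{equation}

Since $\nabla\varphi$ transports $e^{-V}$ to $e^{-W}$, the Bakry--\'Emery
tensor of $(\R^n,D^2\varphi,\nu)$ is at least
$$
\tfrac12D^2V+\tfrac12D^2\varphi\,D^2W(\nabla\varphi)\,D^2\varphi
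\ \succeq\ \tfrac12D^2\varphi
$$
by \cite[Theorem 4.3]{Ko}. On a complete weighted manifold with this
curvature bound, Wang's inequality (\cite{Wa}; \cite[Section 5.6]{BGL})
states that for bounded $h\ge0$,
\begin{equation}\label{harnack}
(P_th(x))^2\le P_t(h^2)(x')\,
\exp\Bigl(\frac{\varrho(x,x')^2}{2(e^t-1)}\Bigr).
\end{equation}

The Cauchy--Schwarz inequality along the segment from $x$ to $x'$ gives
$\varrho(x,x')^2\le(x-x')\cdot(\nabla\varphi(x)-\nabla\varphi(x'))$, as in
\cite[Lemma 5.1]{Ko}. Since $\nu$ is centered,
$$
\iint\varrho^2\,d\nu\,d\nu\le2\int x\cdot\nabla\varphi\,d\nu
=2\int y\cdot\nabla W(y)\,e^{-W(y)}dy=2n .
$$
By Markov's inequality, some $\varrho$-ball $B$ of radius $\sqrt{2n/\eta}$
has $\nu(B)\ge1-\eta$. Define $t$ by $e^t=1+4n/(\eta\Lambda)$. For
$x,x'\in B$, the exponential factor in \eqref{harnack} is at most
$e^\Lambda$. Integrating over $x'\in B$, we find
$$
(P_th(x))^2\le \frac{e^\Lambda}{\nu(B)}\int h^2d\nu ,\qquad x\in B.
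$$
Thus the kernel of $P_t$ satisfies
$\int p_t(x,\cdot)^2d\nu\le e^\Lambda/\nu(B)$ on $B$, and so
$\|\one_BP_t\|_{HS}^2\le e^\Lambda$ in the Hilbert--Schmidt norm.

Let $\Pi$ be the spectral projection of $-L$ onto $[0,\Lambda]$. It is the
product of $P_t$ and an operator of norm at most $e^{t\Lambda}$. Hence
$\|\one_B\Pi\|_{HS}^2\le e^{\Lambda+2t\Lambda}$. Let $E$ be spanned by the
left singular vectors of $\one_B\Pi$ whose singular values exceed
$\sqrt\eta$. Then \eqref{dim} holds. Now write
$$
u=\one_{B^c}u+\one_B(I-\Pi)u+\one_B\Pi u .
$$
Since $0\le u\le1$, the first term has norm at most $\sqrt\eta$, and the
third is within $\sqrt\eta$ of $E$. The second has norm at most
$\sqrt{\cE(u)/\Lambda}$. The lemma follows from \eqref{energy}.
\end{proof}

\subsection{On a Single Face}\label{sec:face}
We now transfer Lemma~\ref{spectral} to a convex body $F$ of dimension
$n\ge1$, working in the affine hull of $F$. Let $z_F$ be its centroid. A
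uniform point $Y$ of $F$ can be written as
\begin{equation}\label{polar}
Y=(1-t)z_F+tY',\qquad Y'\in\partial F,\quad 0\le t\le1,
\end{equation}
where $t$ has density $nt^{n-1}$ and is independent of $Y'$.

Let $\nu_F$ be the probability measure with density $w=(n+1)(1-t)$ with
respect to $\mu_F$. It is log-concave, because $t$ is a convex function of
$Y$. Its barycenter is $z_F$, because $\E Y'=z_F$. For $G\in\cS$, define the
\emph{sensitivity to dilation}
$$
D_F(G)=\int(y-z_F)\cdot\nabla G(y)\,d\nu_F(y).
$$
Subtracting $\nabla G(z_F)$ from $\nabla G(y)$ does not change the
integral, so $D_F(G)\ge0$ by convexity. Also
$(Y-z_F)\cdot\nabla G(Y)=t\,\partial_t[G(Y)]$. An integration by parts in
$t$, which has no boundary terms, gives
\begin{equation}\label{parts}
D_F(G)=(n+1)\,\E\bigl[G(Y)\,((n+1)t-n)\bigr].
\end{equation}

\begin{lemma}\label{face}
Let $0<\delta<1/2$, $\Lambda>0$ and $K<\infty$. There is a subspace
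$E_F\subset L^1(\mu_F)$, whose dimension satisfies \eqref{dim} with
$\eta=\delta^3$, such that for every $K$-Lipschitz $f\in\cS$,
$$
\dist_{L^1(\mu_F)}(\sigma(f),E_F)\le
4\delta+\Bigl(\frac{D_F(\Phi(f))+1}{\delta\Lambda}\Bigr)^{1/2}.
$$
\end{lemma}

\begin{proof}
Convolve $\nu_F$ with the Gaussian of covariance $I/l$, multiply the density
by $e^{-|y|^2/l}$, and normalize. Call the result $\nu_l$, and its
barycenter $z_l$. The convolution is log-concave and the Hessian of its
potential is at most $lI$, so $\nu_l$ satisfies \eqref{reg}.

The Lebesgue density of $\nu_F$ is continuous and compactly supported. As
$l\to\infty$, the densities of $\nu_l$ therefore converge to it uniformly,
and in $L^1$ with the weight $1+|y|$. So we can fix $l$ such that
$\nu_l\ge\delta\mu_F$ on $A=\{w\ge2\delta\}$ and
$$
\int(y-z_l)\cdot\nabla G\,d\nu_l\le D_F(G)+1
$$
for all $K$-Lipschitz $G\in\cS$.

Let $E$ be given by Lemma~\ref{spectral} for $\nu_l$ and $\eta=\delta^3$,
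and put $E_F=\{\one_Av:v\in E\}$. We have
$\mu_F(A^c)=1-(1-2\delta/(n+1))^n\le2\delta$. Hence for $v\in E$,
$$
\|\sigma(f)-\one_Av\|_{L^1(\mu_F)}
\le2\delta+\delta^{-1/2}\|\sigma(f)-v\|_{L^2(\nu_l)} .
$$
Minimizing over $v$ proves the lemma.
\end{proof}

\subsection{Descending through the Faces}\label{sec:flag}
This subsection contains the key estimate: the sensitivities on the faces
of different codimensions cannot all be large.

Let $\Omega$ be a polytope and $X$ a uniform point of it. Set $F_0=\Omega$
and $Y_0=X$. For $0\le j<d$, apply \eqref{polar} to $Y_j\in F_j$:
$$
Y_j=(1-t_j)z_j+t_jY_{j+1},\qquad z_j=z_{F_j}.
$$
Let $F_{j+1}$ be the almost surely unique facet of $F_j$ that contains
$Y_{j+1}$. The chain $F_0\supset F_1\supset\cdots$ labels the cell of the
barycentric subdivision in which $X$ lies. All these objects are functions
of $X$, and $F_j$ has dimension $n_j=d-j$.

A uniform point of a pyramid projects from the apex to a uniform point of
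the base. By induction on $j$, we obtain the following facts.
\begin{itemize}
\item[(a)] Given $F_1,\dots,F_j$, the point $Y_j$ is uniform on $F_j$.
\item[(b)] The variables $t_0,\dots,t_{j-1}$ are independent of one another
and of $(F_1,\dots,F_j,Y_j)$, and $t_i$ has density $n_it^{n_i-1}$.
\item[(c)] With $\rho_i=t_0\cdots t_{i-1}$ and $\lambda_i=\rho_i(1-t_i)$,
$$
X=a_j+\rho_jY_j,\qquad a_j=\sum_{i<j}\lambda_iz_i,\qquad
\sum_{i<j}\lambda_i+\rho_j=1 .
$$
\end{itemize}
For a function $G$ on $\R^d$, write $G_j(y)=G(a_j+\rho_jy)$. This is a
random function on the affine hull of $F_j$. For $G\in\cS$, define
$$
b_j(G)=\frac{\E\,D_{F_j}(G_j)}{n_j+1}\ \ge0 .
$$

\begin{lemma}[Descent]\label{descent}
Let $G\in\cS$ and $1\le k\le d$. Then
$$
\sum_{j<k}b_j(G)\le C\sqrt k\,\|G\|_r\quad(1<r<\infty),
\qquad
\sum_{j<k}b_j(G)\le 2\|G\|_\infty .
$$
\end{lemma}

\begin{proof}
Put $\xi_j=(n_j+1)t_j-n_j$. Condition on $F_1,\dots,F_j$ and
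$t_0,\dots,t_{j-1}$, and apply \eqref{parts}. Since $G_j(Y_j)=G(X)$, we get
$$
b_j(G)=\E[G(X)\,\xi_j].
$$
The $\xi_j$ are independent and have mean zero. Moreover $\xi_j\le1$, and
$$
\P(1-\xi_j>s)=\bigl(1-s/(n_j+1)\bigr)_+^{n_j}\le e^{-s/2},\qquad s\ge0 .
$$
By the Marcinkiewicz--Zygmund inequality, the norm of $\sum_{j<k}\xi_j$ in
$L^{r/(r-1)}$ is at most $C\sqrt k$. H\"older's inequality gives the first
bound.

For the second, the definition of $D_{F_j}$ gives
$b_j(G)=\E[\lambda_j(Y_j-z_j)\cdot\nabla G(X)]$. By (c), the point
$$
X'=X+\sum_{j<k}\lambda_j(Y_j-z_j)=\sum_{j<k}\lambda_jY_j+\rho_kY_k
$$
belongs to $\Omega$. By convexity,
$\sum_{j<k}b_j(G)=\E[(X'-X)\cdot\nabla G(X)]\le\E[G(X')-G(X)]$, which is at
most $2\|G\|_\infty$.
\end{proof}

\subsection{Upper Bound for Polytopes: Theorem \ref{thm1} (ii)}
\label{sec:upper}
We combine the spaces $E_F$ into one subspace of $L^1(\mu)$, and then
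compare volumes in that subspace.

Let $M$ and $\delta$ be as in Lemma~\ref{smooth}. Let $T$ be a finite subset
of $\cS\cap\cC_r(\Omega)$ whose elements are more than $\eps/2$ apart in
$L^p$. It suffices to bound $\log\#T$ by the right side of \eqref{main}.
Indeed, a maximal such set then exists, and by density it is an $\eps$-net
of $\cC_r(\Omega)$. Let $K$ be a common Lipschitz constant for the elements
of $T$.

Fix $f\in T$, and put $u=\sigma(f/M)$ and $G=\Phi(f/M)$. Then
$\|G\|_r\le2$. By Lemma~\ref{descent}, there is an index $j=j(f)<k$ with
\begin{equation}\label{goodj}
\E\,D_{F_j}(G_j)+1\le C_1d\,k^{-\gamma},
\end{equation}
where $C_1\ge1$ depends only on $r$. Set
$$
\Lambda=C_1\delta^{-3}d\,k^{-\gamma},\qquad q=\lceil k/\delta\rceil .
$$
For each face $F$ of positive dimension, let $E_F$ be given by
Lemma~\ref{face}. By \eqref{dim},
$\dim E_F\le\delta^{-3}e^\Lambda(5k)^{2\Lambda}$.

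Split the range of each $t_i$ into $q$ intervals of probability $1/q$, and
let $I_i$ be the interval that contains $t_i$. Call
$$
\omega_j=(F_1,\dots,F_j,I_0,\dots,I_{j-1})
$$
the $j$-th label of $X$. Every face of $\Omega$ has at most $m$ facets, so
$\omega_j$ takes at most $(mq)^j$ values. Let $\cV_j\subset L^1(\mu)$
consist of the functions $X\mapsto v_{\omega_j}(Y_j)$, where one element
$v_{\omega_j}\in E_{F_j}$ is chosen for each value of the label. The space
$\cV=\cV_0+\dots+\cV_{k-1}$ is the same for all $f\in T$, and
\begin{equation}\label{dimV}
\dim\cV\le k(mq)^{k-1}\delta^{-3}e^\Lambda(5k)^{2\Lambda}.
\end{equation}

We claim that $\dist_{L^1(\mu)}(u,\cV)\le7\delta$. Take $j=j(f)$, and regard
$u(X)$ as a function of the independent variables listed in (b). For
$i<j$, let $A_i$ be the operator that averages over $t_i$ within its
interval $I_i$. When the other variables are fixed, $X$ is an affine
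function of $t_i$. So $u(X)$ is an increasing transform of a convex
function of $t_i$, with values in $[0,1]$, and its total variation is at
most $2$. It follows that $\|u-A_iu\|_1\le2/q$. The $A_i$ are contractions
of $L^1$, so $\bar u=A_0\cdots A_{j-1}u$ satisfies
$$
\|u-\bar u\|_1\le2j/q\le2\delta .
$$

For a fixed label, $\bar u$ is a function of $Y_j\in F_j$. It is the
conditional mean, given that label, of the random function
$u_j=\sigma(f_j/M)$. Here $f_j/M$ is a $K$-Lipschitz element of $\cS$, and
$\Phi(f_j/M)=G_j$. The distance to a subspace is a convex functional.
Therefore (a), Jensen's inequality, Lemma~\ref{face} and \eqref{goodj} give
\begin{align*}
\dist_{L^1(\mu)}(\bar u,\cV_j)
&\le\E\,\dist_{L^1(\mu_{F_j})}(u_j,E_{F_j})\\
&\le4\delta+\Bigl(\frac{\E\,D_{F_j}(G_j)+1}{\delta\Lambda}\Bigr)^{1/2}
\le5\delta .
\end{align*}
This proves the claim.

For each $f\in T$, choose an element of $\cV$ within $7\delta$ of
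$\sigma(f/M)$. These elements have norm at most $2$, and by
Lemma~\ref{smooth} they are more than $2\delta$ apart. Comparing volumes,
$$
\log\#T\le\dim\cV\cdot\log(3/\delta).
$$
Since $k\le d<m$ and $\delta\ge\eps^C$, this and \eqref{dimV} prove
\eqref{main}. To obtain \eqref{main2} and its version for $r=\infty$, take
$k=\lceil\alpha^{-1/(1+\gamma)}\rceil$. This is at most $d$ because
$\alpha\ge1/d$. \qed

\subsection{Disjoint Caps}
The two lemmas of this subsection prepare for the lower bounds. The first
is a weighted form of the cap construction in \cite[Theorem 4]{GW}. Since
$\|\cdot\|_p\ge\|\cdot\|_1$, it is enough to work with $p=1$.

\begin{lemma}\label{caps}
Let $\ell_1,\dots,\ell_n$ be affine, with $\|\max_i(\ell_i)_+\|_r\le K$. Put
$$
A_i=\{x\in\Omega:\ \ell_i(x)\ge1/2,\ \ \ell_j(x)\le0\text{ for all }j\ne i\}.
$$
If $0\le w_i\le\mu(A_i)$ and $w=\sum_iw_i>0$, then
$$
\log N\Bigl(\frac{w}{16K},\cC_r(\Omega),\|\cdot\|_1\Bigr)
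\ge\frac{w^2}{8\sum_iw_i^2}.
$$
\end{lemma}

\begin{proof}
For $S\subset\{1,\dots,n\}$, let $f_S=K^{-1}\max_{i\in S}(\ell_i)_+$, with
$f_\emptyset=0$. These functions belong to $\cC_r(\Omega)$, and
$\|f_S-f_{S'}\|_1\ge(2K)^{-1}\sum_{i\in S\triangle S'}w_i$. If $f_S$ and
$f_{S'}$ lie in one ball of radius $w/(16K)$, the last sum is at most
$w/4$. By Hoeffding's inequality, for fixed $S'$ this holds for at most a
fraction $\exp(-w^2/(8\sum w_i^2))$ of all sets $S$.
\end{proof}

The second lemma uses random caps, following Nazarov \cite{Na} and
\cite{KOS}. Let $Q(s)$ be the probability that a standard normal variable
exceeds $s$. Recall that $e^{s^2/2}Q(s)$ is decreasing, and is of order
$1/s$ for $s\ge1$.

\begin{lemma}[Thin Shells]\label{shell}
Let $2\le r<\infty$ and $0<\rho\le1$. There are $c>0$ and $k_0$, depending
only on $r$ and $\rho$, with the following property. If $k_0\le k\le d$,
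$|\Omega|\ge\rho^d|B_d|$ and $\bigl\||x|-1\bigr\|_r\le1/k$, then
$\log N(c,\cC_r(\Omega),\|\cdot\|_1)\ge e^{ck}$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $\rho$. Let
$n=\lceil1/Q(\sqrt k)\rceil$, let $g_1,\dots,g_n$ be independent standard
Gaussian vectors, and put $\ell_i(x)=\sqrt k\,g_i\cdot x-k$. The shell
$S=\{x\in\Omega:||x|-1|\le2/k\}$ has $\mu(S)\ge1/2$. Put
$w_i=\mu(A_i\cap S)$, with $A_i$ as in Lemma~\ref{caps}.

For $x\in S$, both $\P(\ell_i(x)>0)$ and $\P(\ell_i(x)\ge1/2)$ have the form
$Q(\sqrt k+O(k^{-1/2}))$, so they lie between $c/n$ and $C/n$. By
independence $\P(x\in A_i)\ge c/n$. Thus $w=\sum w_i$ has $\E w\ge c$.

Next, fix $x\ne0$. We have $\max_ig_i\cdot x=|x|Z$, where $Z$ is the maximum
of $n$ independent standard normal variables. So
$$
\max_i(\ell_i(x))_+\le|x|\,(\sqrt kZ-k)_++k(|x|-1)_+ .
$$
For $s\ge0$, $\P(\sqrt kZ-k>s)\le nQ(\sqrt k+s/\sqrt k)\le2e^{-s}$. It
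follows that $\E\|\max_i(\ell_i)_+\|_r^r\le C$.

Finally,
$$
\E\sum_iw_i^2\le n\iint_{S\times S}
\P(\ell_1(x)>0,\ \ell_1(x')>0)\,d\mu(x)\,d\mu(x').
$$
The pairs with $|x-x'|\le\rho/e$ have measure at most $e^{-d}$, so they
contribute at most $Ce^{-d}$. For any other pair, the midpoint $y$
satisfies
$$
|y|^2\le(1+2/k)^2-\rho^2/(4e^2)\le1-c
$$
if $k_0$ is large. The integrand is then at most
$\P(\ell_1(y)>0)\le Ce^{-ck}/n$. Hence $\E\sum w_i^2\le Ce^{-ck}$.

Since $w\le1$, the probability that $w\ge\E w/2$ is bounded below. By
Markov's inequality, some realization satisfies $w\ge c$,
$\|\max_i(\ell_i)_+\|_r\le C$ and $\sum w_i^2\le Ce^{-ck}$ simultaneously.
Apply Lemma~\ref{caps}.
\end{proof}

As $\cC_2(\Omega)\subset\cC_r(\Omega)$ for $r<2$, we assume $r\ge2$ in all
the lower bounds that follow.

\subsection{General Lower Bound: Theorem \ref{thm1} (i)}
We check the hypotheses of Lemma~\ref{shell} for an arbitrary convex body.
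After an affine map, a uniform point $X$ of $\Omega$ has mean zero and
covariance $I/d$. In this position, the slicing theorem of Klartag and
Lehec \cite{KL1} states that $|\Omega|\ge\rho^d|B_d|$ for an absolute
constant $\rho>0$. Their thin-shell theorem \cite{KL2} states that
$\E(|X|^2-1)^2\le C/d$.

On a convex body, the $L^r$-norm of a quadratic polynomial is at most a
constant depending only on $r$ times its $L^2$-norm \cite{Bo}. Hence
$$
\bigl\||x|-1\bigr\|_r\le\bigl\||x|^2-1\bigr\|_r\le C/\sqrt d ,
$$
and Lemma~\ref{shell} applies with $k=c\sqrt d$. \qed

\subsection{Lower Bound for Polytopes: Theorem \ref{thm2}}
In both cases we take products of polytopes, using factors whose dimension
is of the order $b=\lfloor c_1\log m\rfloor$. Here $c_1$ is a small absolute
constant. Note that $b<d$, and that $b$ is large when $d_0$ is large.

\smallskip
\noindent\emph{The case $r<\infty$.}
For an integer $s\in[b,2b]$, let $n=\lceil1/Q(\sqrt s)\rceil\le e^{Cs}$.
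With independent standard Gaussian vectors $g_i$ in $\R^s$, put
$$
P=\{x\in[-1,1]^s:\ g_i\cdot x\le\sqrt s,\ 1\le i\le n\}.
$$
A point of the cube with norm $t$ belongs to $P$ with probability
$(1-Q(\sqrt s/t))^n$. This is at least $c$ if $t\le1$, and at most
$\exp(-e^{s(1-t^{-2})/2})$ if $t\ge1$. Consequently
$\E|P\cap B_s|\ge c|B_s|$, and
\begin{align*}
\frac1{|B_s|}\,\E\int_P\bigl||x|^2-1\bigr|^rdx
\le{}&\int_0^1(1-t^2)^rst^{s-1}dt\\
&+\int_1^{\sqrt s}(t^2-1)^rst^{s-1}\exp\bigl(-e^{s(1-t^{-2})/2}\bigr)dt
\le Cs^{-r}.
\end{align*}
For the last step on $[1,2]$, substitute $v=s(t-1)$ and use
$t^{s-1}\le e^v$ and $s(1-t^{-2})/2\ge3v/8$. On $[2,\sqrt s]$ the integrand
is at most $s^{Cs}\exp(-e^{3s/8})$. By Markov's inequality, some
realization $P$ satisfies
$$
|P|\ge c|B_s|,\qquad \bigl\||x|^2-1\bigr\|_{L^r(\mu_P)}\le C/s .
$$

Write $d$ as a sum of $q$ integers in $[b,2b]$, and let $\Omega$ be the
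product of the corresponding polytopes. It has at most $d\,e^{Cb}\le m$
facets if $c_1$ is small. For $X$ uniform on $\Omega$, the variable $|X|^2$
is a sum of $q$ independent terms, each within $C/b$ of $1$ in $L^r$. So
$R^2=\E|X|^2$ lies in $[q/2,2q]$, and the Marcinkiewicz--Zygmund inequality
gives
$$
\bigl\||X|/R-1\bigr\|_r\le\bigl\||X|^2/R^2-1\bigr\|_r
\le\frac{C}{b\sqrt q}\le\frac{C}{\sqrt{bd}} .
$$
Also $|\Omega|^{1/d}\ge c/\sqrt b$, so that
$|\Omega/R|^{1/d}\ge c/\sqrt d$. Apply Lemma~\ref{shell} to $\Omega/R$ with
$k=c\sqrt{bd}$.

\smallskip
\noindent\emph{The case $r=\infty$.}
Let $U$ be a maximal $\frac18$-separated subset of the unit sphere of
$\R^b$, so that $\#U\le17^b$. Put
$P=\{x:x\cdot u\le1\text{ for all }u\in U\}$. Let $F_u$ be the facet with
normal $u$, which contains the point $u$. Let $\pi_u$ be the $\mu_P$-measure
of the pyramid over $F_u$ with apex $0$, so that $\sum\pi_u=1$.

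If $x\in F_u$, then $u$ is a point of $U$ nearest to $x/|x|$. Its distance
from $x/|x|$ is at most $1/8$, and hence $|x-u|\le1/4$. Therefore
$$
\pi_u\le\frac{4^{1-b}|B_{b-1}|}{b\,|B_b|}\le4^{1-b}.
$$
Put $h=1/(128b)$ and $\ell_u(x)=(x\cdot u-1+h)/h$. Then $\ell_u\le1$ on $P$.
Distinct $u,v\in U$ satisfy $u\cdot v\le1-1/128$. So at every point
$$
x=t\bigl((1-1/b)y+u/b\bigr),\qquad y\in F_u,\quad 1-h/2\le t\le1,
$$
we have $\ell_u(x)\ge1/2$, and $\ell_v(x)\le0$ for all $v\ne u$. These
points form a set of measure
$$
w_u=\pi_u\,(1-1/b)^{b-1}\bigl(1-(1-h/2)^b\bigr)\in[c\pi_u,\pi_u].
$$
Lemma~\ref{caps} gives $\log N(c,\cC_\infty(P),\|\cdot\|_1)\ge c\,4^b$, which
is at least $m^c$. The same bound holds for $\Omega=P\times[0,1]^{d-b}$,
which has at most $17^b+2d\le m$ facets. \qed

\smallskip
Corollary~\ref{cor} now follows. If $\log m_d=o(d)$, use \eqref{main2}.
Otherwise $\log m_d\ge ad$ for some $a>0$ and infinitely many $d$, and we
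apply Theorem~\ref{thm2} with $m=\min(m_d,e^d)$.

\subsection{Bounds for the Ball: Theorem \ref{thm3}}
Part (i) follows from the preceding arguments. On $B_d$ we have
$\mu(1-|x|>s)\le e^{-ds}$, so Lemma~\ref{shell} applies with $k=cd$. For the
upper bound, take $k=1$ in Section~\ref{sec:upper}. In that case the proof
uses only \eqref{parts} and Lemma~\ref{face} with $F=\Omega$, which hold
for every convex body, and \eqref{dimV} does not involve $m$.

For part (ii), note that $\log\binom{d+k}{d}=\sum_{i\le k}\log(1+d/i)$ is
increasing and concave in $k$, and vanishes at $k=0$. So it changes by a
bounded factor when $k$ changes by a bounded factor.

\smallskip
\noindent\emph{Upper bound.}
Let $f\in\cS\cap\cC_\infty(B_d)$. For $x,y\in B_d$ we have
$\nabla f(x)\cdot(y-x)\le2$, that is, $|\nabla f|-x\cdot\nabla f\le2$. By
this and the divergence theorem,
$$
\int\bigl(|\nabla f|^2-(x\cdot\nabla f)^2\bigr)d\mu
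\le\int(4+4\,x\cdot\nabla f)\,d\mu\le12d .
$$
The left side is the Dirichlet form of the operator
$$
h\mapsto\operatorname{div}\bigl((I-xx^T)\nabla h\bigr)
=\Delta h-x\cdot D^2h\,x-(d+1)\,x\cdot\nabla h .
$$
This operator is symmetric in $L^2(\mu)$ and does not raise the degree of a
polynomial. By comparing leading terms, it acts on the orthogonal
polynomials of degree $k$ as multiplication by $-k(k+d)$. Hence $f$ is
within $\sqrt{12/k}$ in $L^2$ of the polynomials of degree at most $k$.
With $k=48\lceil\eps^{-2}\rceil$, a comparison of volumes gives
$H(\eps,B_d)\le\binom{d+k}{d}\log(C/\eps)$, which suffices.

\smallskip
\noindent\emph{Lower bound.}
We perturb a steep paraboloid by a Gaussian field. Random polynomials were
used in a related way for Lipschitz functions in \cite{BK}. Fix an integer
$k\ge16$, and put $R=\max(k,d)$. Let $Z$ be the smooth centered Gaussian
field on $\R^d$ with covariance $e^{-k|x-y|^2/2}$. For a constant $A$ to be
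chosen, call $x\in B_d$ \emph{good} if
$$
|Z(x)|\le A,\qquad|\nabla Z(x)|\le A\sqrt{kd},\qquad
\sup_{|y-x|\le k^{-1/2}}\|D^2Z(y)\|_{op}\le Ak\sqrt d .
$$
Each $x$ is good with probability at least $1-C/A$. For the first two
conditions this is Markov's inequality. For the third, consider the process
$(y,v)\mapsto k^{-1}v\cdot D^2Z(x+y/\sqrt k)\,v$ on $B_d\times B_d$. The
field $Z(\cdot/\sqrt k)$ has standard Gaussian spectral measure, so this
process is $C$-Lipschitz as a map into $L^2(\P)$. By Dudley's entropy bound,
its expected supremum in absolute value is at most $C\sqrt d$.

Put $a=1/(8A\sqrt{\min(k,d)})$ and $F(x)=R(|x|^2-1)+aZ(x)$. At a good point
$x$, we have $|aZ|\le1/8$ and $|a\nabla Z|\le\sqrt R/8$, and
$\|aD^2Z\|_{op}\le R/8$ within distance $R^{-1/2}$ of $x$. Let $\ell_x$ be
the tangent affine function of $F$ at such a point. For $y\in B_d$, write
$s=\sqrt R\,|y-x|$. Then
$$
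\ell_x(y)=R(|y|^2-1)-s^2+aZ(x)+a\nabla Z(x)\cdot(y-x)\le1 .
$$
If $y$ is also good, then $\ell_x(y)\le F(y)$. For $s\le1$ this follows from
the Hessian bound, and for $s\ge1$ from $F(y)-\ell_x(y)\ge s^2-1/4-s/8$.
Therefore
$$
f_Z=\max\Bigl(-1,\ \sup_{x\text{ good}}\ell_x\Bigr)\in\cC_\infty(B_d),
$$
and $f_Z=F$ at the good points of $S=\{x\in B_d:1-|x|^2\le1/(2R)\}$. Note
that $\mu(S)\ge cd/R$. Let $\mu_S$ be the uniform probability measure on
$S$.

Put $J=\lfloor k/8\rfloor$. Write $Z=Z_1+Z_2$, where the two fields are
independent and $Z_1$ has covariance
$$
e^{-k(|x|^2+|y|^2)/2}\sum_{j\ge2J}\frac{(k\,x\cdot y)^j}{j!}.
$$
On $S$, the variance of $Z_1$ is the probability that a Poisson variable
with mean $k|x|^2\ge k/2$ is at least $2J$. This is at least $1/2$. The
covariance is bounded in absolute value by $\cos^{2J}\theta$, where $\theta$
is the angle between $x$ and $y$. By Schur's test, the covariance operator
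of $Z_1$ on $L^2(\mu_S)$ has norm at most the average of $\cos^{2J}\theta$,
which is
$$
\kappa=\prod_{i=1}^J\Bigl(1+\frac{d-1}{2i-1}\Bigr)^{-1}
\le\prod_{i=1}^J\Bigl(1+\frac d{4i}\Bigr)^{-1}\le\binom{d+J}{d}^{-1/4}.
$$

For a fixed function $h$, consider
$\Psi_h=\int\min(1,|Z-h|)\,d\mu_S$. Given $Z_2$, it is a $1$-Lipschitz
function of $Z_1\in L^2(\mu_S)$, and its mean is at least an absolute
constant $c_0>0$. By Gaussian concentration,
\begin{equation}\label{conc}
\P(\Psi_h\le c_0/2)\le\exp\bigl(-c_0^2/(8\kappa)\bigr).
\end{equation}
Choose the absolute constant $A$ so that, with probability at least $1/2$,
the points that are not good have $\mu_S$-measure at most $c_0/4$. Put
$$
\eps_k=\tfrac14c_0\,a\sqrt{\mu(S)}\ \ge\ c/\sqrt k .
$$
On this event, $\|f_Z-g\|_2\le\eps_k$ implies $\Psi_h\le c_0/2$ for
$h=(g-R(|x|^2-1))/a$. Applying \eqref{conc} to each element $g$ of an
$\eps_k$-net, we conclude that
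$$
H(c/\sqrt k,B_d)\ge c\binom{d+J}{d}^{1/4}-\log2 .
$$
Taking $k$ to be a small multiple of $\eps^{-2}$ completes the proof. \qed

\end{document}
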